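# Error Bounds for $l^p$-Norm Multiple Kernel Learning by One Gaussian Integral

Claude

*Autonomous unpublished manuscript*

Lv and Zhu (2012) obtained high-probability learning rates for $l^p$-norm multiple kernel learning with least square loss from a concentration inequality for empirical processes. This paper gives a short, self-contained proof of their main theorem. The projected square loss is a parabola minus a convex function, and this allows the supremum of the sample error to be bounded by a Gaussian integral. The proof needs no chaining, symmetrization, contraction principle, peeling, or Talagrand inequality. It covers the whole range of parameters, gives explicit constants, and yields a faster rate for a different choice of the regularization parameter.

## 1. Introduction

### 1.1. Overview of the Problem

Multiple kernel learning (MKL) fits a function together with a combination of $M$ given kernels. In $l^p$-norm MKL the combination coefficients lie in an $l^p$ ball [2]. Fast rates for this method were derived in [3, 4] under conditions on the correlation between the kernels. Lv and Zhu [1, Theorem 4.1] assumed only polynomial bounds on the regularization error and on the logarithm of the empirical covering numbers.

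The difficulty in their theorem is to control the sample error uniformly over an infinite-dimensional class. In [1] this step is delegated to an inequality of Wu, Ying, and Zhou [5], which rests on Talagrand's inequality, local Rademacher averages, and the entropy integral. The sharper single-kernel bounds in [6, 7] use the same machinery.

Here we bound an exponential moment for each fixed function and integrate that bound against a Gaussian weight. This device is the classical method of mixtures [8, 9]. Comparing a Gaussian average with its center through the curvature of the loss is also a known idea; see Kakade and Ng [10] and Audibert and Catoni [11]. Our contribution is to apply these ideas to the *projected* loss. That loss is neither convex nor smooth, but its corners have the favorable sign, and one midpoint inequality then replaces the empirical process theory.

### 1.2. Algorithm and Main Consequence

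Let $X$ be a compact metric space, let $\rho$ be a Borel probability measure on $X\times[-T,T]$ with marginal $\rho_X$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from $\rho$. The regression function $f_\rho(x)=\mathbb E(y\mid x)$ satisfies $|f_\rho|\le T$. We write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$ and abbreviate $\|\cdot\|_{\rho_X}$ to $\|\cdot\|_\rho$.

Let $K_1,\dots,K_M$ be Mercer kernels with $K_j(x,x)\le\kappa^2$. The product $\mathcal H=\mathcal H_{K_1}\times\dots\times\mathcal H_{K_M}$ of their reproducing kernel Hilbert spaces is separable. For $1\le p\le\infty$, put $q=2p/(p+1)\in[1,2]$ and $1/q^*=1-1/q$. For $w=(w_1,\dots,w_M)\in\mathcal H$, set

$$f_w=\sum_{j=1}^M w_j,\qquad \|w\|_{2,q}=\Big(\sum_{j=1}^M\|w_j\|_{K_j}^q\Big)^{1/q},\qquad \|w\|=\|w\|_{2,2}.$$

Thus $\|w\|$ is the Hilbert norm. From $q\le 2$, the reproducing property, and Hölder's inequality,

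$$\|w\|\le\|w\|_{2,q},\qquad \|f_w\|_\infty\le\kappa M^{1/q^*}\|w\|_{2,q}. \tag{1.1}$$

For $\lambda>0$, the algorithm studied in [1] returns

$$f_{\mathbf z}=f_{w_{\mathbf z}},\qquad w_{\mathbf z}\in\arg\min_{w\in\mathcal H}\Big\{\frac1m\sum_{i=1}^m(f_w(x_i)-y_i)^2+\lambda\|w\|_{2,q}^2\Big\}. \tag{1.2}$$

A minimizer exists because the objective is convex, continuous, and coercive. Our bounds hold for all minimizers simultaneously.

*Definition 1.1.* The projection onto $[-T,T]$ is $\pi(t)=\max\{-T,\min\{t,T\}\}$. For a function $f$ we write $\pi f=\pi\circ f$.

The theorem of Lv and Zhu bounds $\|\pi f_{\mathbf z}-f_\rho\|_\rho^2$. It is Theorem 4.1 below, with the same hypotheses, regularization parameter, rate, and dependence on the confidence level. Only the formula for the constant differs: Section 5 shows that the one printed in [1] must be corrected. The following special case illustrates what else the proof gives.

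**Theorem 1.2.** *Suppose that $f_\rho=f_w$ for some $w\in\mathcal H$ and that the capacity condition (3.2) holds with exponent $0<v<2$. Take $\lambda=m^{-2/(2+v)}$. For every $0<\delta<1$, with probability at least $1-\delta$,*

$$\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le \widetilde C\log(2/\delta)\,m^{-2/(2+v)},$$

*where $\widetilde C$ depends on neither $m$ nor $\delta$.*

The corresponding rate in [1] is $m^{-1/(1+v)}$.

## 2. Key Error Decomposition

For a bounded measurable function $f$, let $\xi_f(x,y)=(f(x)-y)^2-(f_\rho(x)-y)^2$. The excess error and its empirical version are

$$D(f)=\mathbb E\xi_f=\|f-f_\rho\|_\rho^2,\qquad D_{\mathbf z}(f)=\frac1m\sum_{i=1}^m\xi_f(x_i,y_i).$$

*Definition 2.1.* The regularization error is

$$\mathcal A_q(\lambda)=\min_{w\in\mathcal H}\{D(f_w)+\lambda\|w\|_{2,q}^2\}.$$

We fix a minimizer $w_\lambda$ and write $f_\lambda=f_{w_\lambda}$.

We use the usual error decomposition, keeping the Hilbert penalty inside the sample error. It will supply the Gaussian weight. Define

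$$F(w)=\tfrac14D(\pi f_w)-D_{\mathbf z}(\pi f_w)-\lambda\|w\|^2,$$

$$\mathcal S_1=\sup_{w\in\mathcal H}F(w),\qquad \mathcal S_2=D_{\mathbf z}(f_\lambda)-\tfrac32D(f_\lambda).$$

Since $F$ is continuous and $\mathcal H$ is separable, the suprema of $F$ used below are measurable.

**Proposition 2.2.** *For every sample,*

$$D(\pi f_{\mathbf z})\le4\mathcal S_1+4\mathcal S_2+6\mathcal A_q(\lambda).$$

*Proof.* Projection does not increase the loss, because $|y_i|\le T$. Together with (1.1) and (1.2), this gives

$$\begin{aligned}
\tfrac14D(\pi f_{\mathbf z})-\mathcal S_1
&\le D_{\mathbf z}(\pi f_{\mathbf z})+\lambda\|w_{\mathbf z}\|^2
\le D_{\mathbf z}(f_{\mathbf z})+\lambda\|w_{\mathbf z}\|_{2,q}^2\\
&\le D_{\mathbf z}(f_\lambda)+\lambda\|w_\lambda\|_{2,q}^2
\le\mathcal S_2+\tfrac32\mathcal A_q(\lambda).\qquad\square
\end{aligned}$$

## 3. Estimation of the Sample Error

Both $\mathcal S_1$ and $\mathcal S_2$ are controlled by the following standard calculation for one fixed function.

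**Lemma 3.1.** *Let $B\ge T$, $\|f\|_\infty\le B$, and $s=m/(32B^2)$. Then*

$$\mathbb E\,e^{s(\frac12D(f)-D_{\mathbf z}(f))}\le1,\qquad \mathbb E\,e^{s(D_{\mathbf z}(f)-\frac32D(f))}\le1. \tag{3.1}$$

*Proof.* We have $|\xi_f|\le4B^2$. The factorization $\xi_f=(f-f_\rho)(f+f_\rho-2y)$ gives $\mathbb E\xi_f^2\le16B^2D(f)$. Put $\eta=1/(32B^2)$. Since $e^t\le1+t+t^2$ for $|t|\le1$,

$$\mathbb E\,e^{\pm\eta\xi_f}\le1+(\tfrac12\pm1)\eta D(f)\le e^{(\frac12\pm1)\eta D(f)}.$$

Multiply over the $m$ independent observations. □

**Proposition 3.2.** *For every $0<\delta<1$, with probability at least $1-\delta/2$,*

$$\mathcal S_2\le\frac{32}{m}\Big(T^2+\kappa^2M^{2/q^*}\frac{\mathcal A_q(\lambda)}{\lambda}\Big)\log\frac2\delta.$$

*Proof.* By (1.1) and Definition 2.1, $\|f_\lambda\|_\infty^2\le\kappa^2M^{2/q^*}\mathcal A_q(\lambda)/\lambda$. Take $B^2$ to be the expression in parentheses, and apply Markov's inequality to the second bound in (3.1). □

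The estimate of $\mathcal S_1$ involves the capacity of $B_1=\{f_w:\|w\|\le1\}$.

*Definition 3.3.* Give $\mathbb R^k$ the metric $d_2(a,b)=(k^{-1}\sum_i|a_i-b_i|^2)^{1/2}$. The empirical covering number $\mathcal N_2(B_1,\epsilon)$ is the supremum, over all $k$ and all $t_1,\dots,t_k\in X$, of the least number of closed balls of radius $\epsilon$ that cover $\{(f(t_i))_{i=1}^k:f\in B_1\}$.

*Assumption 3.4* (Assumption 3.5 of [1]). For some $0<v<2$ and $C_0>0$,

$$\log\mathcal N_2(B_1,\epsilon)\le C_0\epsilon^{-v}\qquad\text{for all }\epsilon>0. \tag{3.2}$$

The condition may equivalently be imposed on $B_1^q=\{f_w:\|w\|_{2,q}\le1\}$. Indeed $B_1^q\subset B_1\subset M^{1/q-1/2}B_1^q$, so only the value of $C_0$ is affected. Set

$$b_v=\frac{2\cdot10^v}{v(2-v)},\qquad \Lambda=b_vC_0\lambda^{-v/2}.$$

The capacity condition is used only in the next lemma. Its proof is the classical volume comparison between covering numbers and eigenvalues; compare [7].

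**Lemma 3.5.** *Assume (3.2). For every Borel probability measure $\nu$ on $X$, every finite-dimensional subspace $V\subset\mathcal H$ with Lebesgue measure $du$, and every $s>0$,*

$$\int_Ve^{-s(\lambda\|u\|^2+2\|f_u\|_\nu^2)}\,du\ \ge\ e^{-\Lambda}\int_Ve^{-s\lambda\|u\|^2}\,du.$$

*Proof.* Choose orthonormal coordinates on $V$ in which $\|f_u\|_\nu^2=\sum_j\sigma_j^2u_j^2$, with $\sigma_1\ge\sigma_2\ge\dots\ge0$. The ratio of the left integral to the right integral is $\prod_j(1+2\sigma_j^2/\lambda)^{-1/2}$.

Fix $j$ with $\sigma_j>0$. In the unit ball of the first $j$ coordinates, take a maximal set of points at mutual distances at least $1/3$. The balls of radius $1/3$ around these points cover the unit ball, so by volume there are at least $3^j$ points. The corresponding functions lie in $B_1$ and are at least $\sigma_j/3$ apart in $L^2(\nu)$.

By the law of large numbers, applied to the finitely many pairs, there are $t_1,\dots,t_k\in X$ on which all their mutual $d_2$-distances exceed $2\sigma_j/7$. A ball of radius $\sigma_j/7$ then contains at most one of them. Hence (3.2) gives $j\le j\log3\le C_0(7/\sigma_j)^v$.

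With $a=10^vC_0\lambda^{-v/2}$, it follows that $2\sigma_j^2/\lambda\le(a/j)^{2/v}$ for all $j$. Therefore

$$\begin{aligned}
\sum_j\log\Big(1+\frac{2\sigma_j^2}{\lambda}\Big)
&\le a\int_0^\infty\log(1+t^{-2/v})\,dt\\
&\le a\int_0^1\Big(1+\frac2v\log\frac1t\Big)dt+a\int_1^\infty t^{-2/v}\,dt
=\frac{4a}{v(2-v)}=2\Lambda.\qquad\square
\end{aligned}$$

We now come to the main step.

**Proposition 3.6.** *Assume (3.2). For every $0<\delta<1$, with probability at least $1-\delta/2$,*

$$\mathcal S_1\le\frac{32T^2}{m}\Big(\Lambda+\log\frac2\delta\Big).$$

*Proof.* For $|y|\le T$, the continuous function $t\mapsto(t-y)^2-(\pi(t)-y)^2$ has derivative $0$ on $(-T,T)$ and $2(t-y)$ outside $[-T,T]$. This derivative is nondecreasing, so the function is convex. Consequently, for all real $t$ and $h$,

$$\frac{(\pi(t+h)-y)^2+(\pi(t-h)-y)^2}{2}\le(\pi(t)-y)^2+h^2. \tag{3.3}$$

Since $\pi$ is 1-Lipschitz, the triangle inequality also gives

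$$D(\pi f_w)\le2D(\pi f_{w\pm u})+2\|f_u\|_\rho^2. \tag{3.4}$$

Define

$$G(w)=\tfrac12D(\pi f_w)-D_{\mathbf z}(\pi f_w)-\lambda\|w\|^2,\qquad \nu=\frac12\rho_X+\frac1{2m}\sum_{i=1}^m\delta_{x_i}.$$

Apply (3.4), (3.3), and the parallelogram law to the three terms of $G$, respectively. Because $\frac12\|f_u\|_\rho^2+\frac1m\sum_if_u(x_i)^2\le2\|f_u\|_\nu^2$, we obtain

$$\frac{G(w+u)+G(w-u)}2\ge F(w)-\lambda\|u\|^2-2\|f_u\|_\nu^2. \tag{3.5}$$

Let $s=m/(32T^2)$. Fix a finite-dimensional subspace $V\subset\mathcal H$, independent of the sample, and put $I=\int_Ve^{-s\lambda\|u\|^2}du$. For every sample and every $w\in V$,

$$\begin{aligned}
\int_Ve^{sG(u)}\,du
&=\int_V\frac{e^{sG(w+u)}+e^{sG(w-u)}}2\,du\\
&\ge e^{sF(w)}\int_Ve^{-s(\lambda\|u\|^2+2\|f_u\|_\nu^2)}\,du
\ \ge\ e^{sF(w)-\Lambda}I.
\end{aligned} \tag{3.6}$$

The three steps use the invariance of Lebesgue measure, the arithmetic-geometric mean inequality with (3.5), and Lemma 3.5. That lemma holds for every $\nu$, so it does not matter that $\nu$ depends on the sample.

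The first bound in (3.1), with $f=\pi f_u$ and $B=T$, says that $\mathbb E\,e^{sG(u)}\le e^{-s\lambda\|u\|^2}$. By Tonelli's theorem, the left side of (3.6) therefore has expectation at most $I$. Taking the supremum over $w\in V$ and then expectations yields

$$\mathbb E\exp\Big(s\sup_{w\in V}F(w)\Big)\le e^\Lambda.$$

Let $V$ run through an increasing sequence of subspaces with dense union. Continuity of $F$ and monotone convergence give $\mathbb E\,e^{s\mathcal S_1}\le e^\Lambda$. Markov's inequality completes the proof. □

## 4. Total Learning Rates

Combining the three propositions gives the main theorem of [1].

**Theorem 4.1.** *Let $1\le q\le2$. Assume (3.2) with $0<v<2$, and assume $\mathcal A_q(\lambda)\le C_\beta\lambda^\beta$ with $0<\beta\le1$. For $m\ge1$, take*

$$\lambda=m^{-\min\{2/(2\beta+(1+\beta)v),\,1\}}.$$

*Then for every $0<\delta<1$, with probability at least $1-\delta$,*

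$$\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le C'\log(2/\delta)\,m^{-\min\{2\beta/(2\beta+(1+\beta)v),\,\beta\}}, \tag{4.1}$$

*where*

$$C'=\big(9+128\kappa^2M^{2/q^*}\big)C_\beta+\big(256+192\,b_vC_0^{2/(2+v)}\big)T^2.$$

*Proof.* Write $\tau=C_0\lambda^{-v/2}/m$. For any fixed $\lambda>0$, Propositions 2.2, 3.2, and 3.6 show that, with probability at least $1-\delta$,

$$D(\pi f_{\mathbf z})\le6\mathcal A_q(\lambda)+128\,b_vT^2\tau+\frac{128}m\Big(2T^2+\kappa^2M^{2/q^*}\frac{\mathcal A_q(\lambda)}\lambda\Big)\log\frac2\delta. \tag{4.2}$$

We may replace $\tau$ here by $\tau^{2/(2+v)}$. If $\tau\le1$, this enlarges the right side. If $\tau>1$, the resulting bound is trivial, since $D(\pi f_{\mathbf z})\le4T^2$ and $b_v\ge2$.

The chosen $\lambda$ satisfies $1/m\le\lambda\le\lambda^\beta$ and $1/m\le\lambda^{\beta+(1+\beta)v/2}$. The last inequality gives $\tau^{2/(2+v)}\le C_0^{2/(2+v)}\lambda^\beta$. Substituting these bounds and using $1\le\frac32\log(2/\delta)$, we get $D(\pi f_{\mathbf z})\le C'\log(2/\delta)\lambda^\beta$, which is (4.1). □

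**Corollary 4.2.** *Under the same assumptions, take $\lambda=m^{-\min\{2/(2\beta+v),1\}}$. With probability at least $1-\delta$,*

$$\|\pi f_{\mathbf z}-f_\rho\|_\rho^2\le\widetilde C\log(2/\delta)\,m^{-\min\{2\beta/(2\beta+v),\,\beta\}},$$

*where $\widetilde C$ is $C'$ with $C_0$ in place of $C_0^{2/(2+v)}$.*

*Proof.* Use (4.2) with $1/m\le\lambda\le\lambda^\beta$ and $\tau\le C_0\lambda^\beta$. □

*Proof of Theorem 1.2.* If $f_\rho=f_w$, then $\mathcal A_q(\lambda)\le\lambda\|w\|_{2,q}^2$. Apply Corollary 4.2 with $\beta=1$. □

We close this section with a comparison to earlier proofs.

For a single kernel, an inequality of the form (4.2), and hence the rate of Corollary 4.2, is known from Steinwart and Christmann [6, Chapter 7] and Steinwart, Hush, and Scovel [7]. These are the closest earlier results, and we claim no novelty for the exponent. Schölpple, Liu, and Steinwart [12] give related oracle inequalities for regularization in Banach spaces. The arguments behind [1, 5, 6, 7] localize an empirical process, bound its expectation by Rademacher averages, and then invoke concentration for its supremum. Here (3.5) and (3.6) do the work of all three steps.

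Integral operator proofs such as [13] start from the linear formula for the ridge estimator, which is unavailable when $q<2$. Jun, Cutkosky, and Orabona [14] give a short proof involving a logarithmic determinant like the one in Lemma 3.5. Their bound is in expectation and concerns a randomized variant of ridge regression. Bounds in expectation for the projected ridge estimator itself appear in [15].

Gaussian weights lead to high-probability regression bounds in [16], but for an averaged sequential predictor. In [17], bounds for Gaussian averages are transferred to deterministic predictors with smooth losses. That transfer uses Rademacher complexities and introduces terms of order $m^{-1/2}$.

## 5. Discussion on the Constant

The constant printed in [1, Theorem 4.1] is

$$3\kappa^2M^{2/q^*}+86T^2+1+C_\beta+4c_v(2C_0T^2)^{v/(2+v)}M^{2v/((2+v)q^*)}, \tag{5.1}$$

where $c_v$ is an unspecified number depending on $v$. Some factors were lost in deriving it. Carrying out the substitutions in formulas (3.20) and (4.2) of [1] gives, up to factors depending only on $v$,

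$$\big(1+\kappa^2M^{2/q^*}\big)C_\beta+\big(1+C_0^{2/(2+v)}M^{2v/((2+v)q^*)}\big)T^2.$$

Our $C'$ has this form without the last power of $M$. The following example shows that a correction is necessary.

*Example 5.1.* Let $M=1$, let $\rho_X$ be uniform on $X=\{1,\dots,m\}$, and let $K_1(x,x')=m\mathbf 1_{\{x=x'\}}$. Let $y=\pm T$ with equal probabilities, independently of $x$. Then $f_\rho=0$ and $\mathcal A_q=0$, so we may take $\beta=C_\beta=1$. Since $B_1\subset[-\sqrt m,\sqrt m]^m$, condition (3.2) holds with $v=1$ and $C_0=m^{3/2}$. Thus $\lambda=m^{-1/2}$.

At a point sampled exactly once, (1.2) gives $|f_{\mathbf z}|=T/(1+\lambda)\ge T/2$. Each point is sampled exactly once with probability $(1-1/m)^{m-1}\ge1/e$. Hence

$$\mathbb E\,D(\pi f_{\mathbf z})\ge\frac{T^2}{4e}.$$

On the other hand, integrating (4.1) over $\delta$ gives $\mathbb E\,D(\pi f_{\mathbf z})\le2C'm^{-1/2}$. If $C'$ could be taken to be (5.1), then dividing by $T^2$ and letting $T\to\infty$ would give $1/(4e)\le172\,m^{-1/2}$. This is false for large $m$.

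## 6. Further Study

The penalty entered the proof only through (1.1). The same argument therefore applies to any penalty that dominates a Hilbert norm satisfying (3.2) and controls the supremum norm, provided that the minimizers exist.

Like the analysis in [1], this proof measures capacity through the Hilbert ball $B_1$, so it does not exploit sparsity when $q$ is close to $1$. It would be interesting to know whether a non-Gaussian weight in (3.6) can recover the finer dependence on $M$ obtained in [3, 4].
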